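# Joint Convexity of a Generalized Divergence and the Size of the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint convexity of the divergence that generalizes Tsallis relative entropy through a deformed exponential function $\varphi$, assuming that $(\varphi^{-1})''$ is continuous and negative. Concavity of $g=-(\varphi^{-1})'/(\varphi^{-1})''$ on $(0,1)$ is known to be sufficient. We prove that it is also necessary on any alphabet with at least three letters, provided that $\varphi$ is differentiable. If $\varphi$ may have a corner at the point where it leaves zero, this converse fails on every finite alphabet. For each $N\ge2$, we construct a divergence that is jointly convex on $n$ letters if and only if $n\le N$. Its function $g$ is a polynomial of degree six on $(0,1)$. The construction also yields Bregman divergences and Jensen differences with the same threshold. For $1\le g\le4$, we show that the largest uniform distance from concavity allowed on $n\ge3$ letters has order $1/n$. Finally, the partition inequality and joint convexity on two letters characterize Tsallis relative entropy among positive deformed exponentials, but not among differentiable ones.

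## I. Introduction

Joint convexity is among the most useful properties of a statistical divergence. It ensures that mixing does not make two distributions easier to distinguish, and it turns the minimization of the divergence over convex sets into a convex problem. Kullback–Leibler (KL) divergence and Tsallis relative entropy have this property on every alphabet. Both are special cases of the *generalized divergence*

$$
D_\varphi(\boldsymbol p\,\|\,\boldsymbol q)=\sum_{i=1}^n\frac{\varphi^{-1}(p_i)-\varphi^{-1}(q_i)}{(\varphi^{-1})'(p_i)},\tag{1}
$$

where $\varphi$ is a deformed exponential function. This divergence belongs to a class introduced by Zhang [2].

Vigelis, de Andrade and Cavalcante [1] related the properties of $D_\varphi$ to the function $g=-(\varphi^{-1})'/(\varphi^{-1})''$ on $(0,1)$. They showed that the partition inequality is equivalent to the superadditivity of $g$ [1, Prop. 1], and that the concavity of $g$ implies joint convexity [1, Prop. 8]. In the opposite direction they obtained a partial result [1, Lemma 9]: joint convexity for some $n\ge3$ implies

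$$
g\Bigl(\frac{x+y}2\Bigr)\ge\frac{g(x)+g(y)}2,\qquad\text{for }x,y>0\text{ with }x+y<1.\tag{2}
$$

In particular, $g$ is concave on $(0,1/2)$. They deduced that, for $n\ge3$, only Tsallis relative entropies have both properties [1, Prop. 10].

The gap between (2) and concavity comes from the constraints $\sum p_i=\sum q_i=1$. Without constraints, a sum over coordinates is convex exactly when its summand is, and complete criteria are available. Burbea and Rao [3] gave one for Jensen differences, and Bauschke and Borwein [4] gave one for Bregman divergences. The summand of (1) is covered by the work of Páles and Pasteczka on concave and convex means [5], [6]. Under the constraints, the binary alphabet is known to be exceptional in several problems [3], [7]. In those problems, all alphabets with at least three letters behave alike.

In this work we show that, for the generalized divergence, every additional letter imposes a strictly stronger condition (Theorem 6). Hence no finite alphabet decides joint convexity. Moreover, the interval $(0,1/2)$ obtained in [1] cannot be enlarged for any $n$ (Theorem 9). Both phenomena are caused by a corner of $\varphi$ at a single point. For differentiable $\varphi$, three letters give the full converse (Theorem 3).

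Together with our results on two letters, this determines the least $n\ge2$ for which joint convexity on $n$ letters forces each of the following conclusions.

| Class of $\varphi$ | $g$ is concave on $(0,1)$ | $D_\varphi$ is Tsallis, given the partition inequality |
|---|---|---|
| positive | 3 | 2 |
| differentiable | 3 | 3 |
| all | no finite $n$ | 3 |

That three letters suffice in the last column is the result of [1]. All other upper and lower bounds are proved here.

Section II contains the definitions and two second-order criteria. The converse is proved in Section III-A, and the main construction is given in Section III-B. Section III-C measures how far $g$ can be from concave, and Section III-D treats two letters. Section IV concludes the paper.

## II. Generalized divergence

### A. Definitions

Let $\Delta_n^\circ$ be the set of probability distributions on $n\ge2$ letters with positive entries. A divergence is *jointly convex on $n$ letters* if it is a convex function on $\Delta_n^\circ\times\Delta_n^\circ$. It satisfies the *partition inequality* if, on every alphabet, merging letters does not increase it.

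As in [1], a *deformed exponential function* is a convex map $\varphi\colon\mathbb R\to[0,\infty)$ with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Write $\ell=\varphi^{-1}$ for its inverse on $(0,\infty)$. We assume throughout that $\ell''$ is continuous and negative. (This is the standing assumption in [1, Sec. III], where the sign is misprinted.)

Put $w=1/\ell'$. Then $w$ is increasing, $g=w/w'$ is positive and continuous, and

$$
\frac{w(y)}{w(x)}=\exp\int_x^y\frac{du}{g(u)}.\tag{3}
$$

We have $D_\varphi(\boldsymbol p\,\|\,\boldsymbol q)=\sum_i d(p_i,q_i)$, where

$$
d(x,y)=w(x)[\ell(x)-\ell(y)]=\int_y^x\frac{w(x)}{w(u)}\,du.\tag{4}
$$

Thus $D_\varphi$ depends only on the restriction of $g$ to $(0,1)$.

Every positive continuous function $g$ on $(0,1]$ comes from some $\varphi$. To see this, set $g(x)=g(1)+x-1$ for $x>1$, define $w$ by (3) with $w(1)=1$, and let $\ell(x)=\int_1^x du/w(u)$. Since $w$ is affine on $[1,\infty)$, the function $\ell$ is unbounded above. Its inverse, extended by zero if necessary, is a deformed exponential function. We therefore specify examples by giving $g$ on $(0,1]$.

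The function $\varphi$ is positive if and only if $\ell(0+)=-\infty$. In this case it is differentiable and $w(0+)=0$. Otherwise, $\varphi$ leaves zero at $\ell(0+)$, where its one-sided derivatives are $0$ and $w(0+)$. Consequently,

$$
\varphi\text{ is differentiable}\iff w(0+)=0\iff\int_0^1\frac{du}{g(u)}=\infty.\tag{5}
$$

When these conditions fail, we say that $\varphi$ has a *corner*.

The choice $g(x)=x/\alpha$, with $\alpha>0$, gives the Tsallis relative entropy of index $\alpha$. The choice $g(x)=(x+\eta)/\alpha$, with $\eta>0$, gives its additively smoothed version, in which $p_i$ and $q_i$ are replaced by $p_i+\eta$ and $q_i+\eta$. The smoothed version has a corner. For instance, $\varphi(u)=[e^u-\eta]_+$ yields

$$
D_\varphi(\boldsymbol p\,\|\,\boldsymbol q)=\sum_i(p_i+\eta)\ln\frac{p_i+\eta}{q_i+\eta}.
$$

### B. Second-order criteria

The first criterion is a necessary condition. As in the proof of [1, Lemma 9], it comes from the behavior of the divergence near $\boldsymbol p=\boldsymbol q$. Define

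$$
E_n(\boldsymbol p,\boldsymbol v)=\sum_{i=1}^n\frac{v_i^2}{g(p_i)},\qquad\text{for }\boldsymbol p\in\Delta_n^\circ\text{ and }\sum_iv_i=0.
$$

**Lemma 1.** *If $D_\varphi$ is jointly convex on $n$ letters, then $E_n$ is convex. For $n\ge3$, each of these two properties passes from $n$ to $n-1$.*

*Proof.* Taylor's formula gives

$$
d(x,x+tv)=-tv+\frac{t^2v^2}{2g(x)}+o(t^2).\tag{6}
$$

So $E_n$ is the pointwise limit of the convex functions $2t^{-2}D_\varphi(\boldsymbol p\,\|\,\boldsymbol p+t\boldsymbol v)$ as $t\downarrow0$.

For the second assertion, evaluate $D_\varphi$ at $((1-\varepsilon)\boldsymbol p,\varepsilon)$ and $((1-\varepsilon)\boldsymbol q,\varepsilon)$. Likewise, evaluate $E_n$ at $((1-\varepsilon)\boldsymbol p,\varepsilon)$ and $(\boldsymbol v,0)$. The last letter contributes zero in both cases, and we let $\varepsilon\downarrow0$. ∎

The second criterion is exact. It will be applied only to our examples, for which $g$ is of class $C^2$. Define

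$$
b(x,y)=\int_x^y\frac{w(x)}{w(u)}[g'(x)-g'(u)]\,du.\tag{7}
$$

**Lemma 2.** *Let $g$ be of class $C^2$ on $(0,1)$. For $\boldsymbol p,\boldsymbol q\in\Delta_n^\circ$ and $\boldsymbol s\in\mathbb R^n$, put*

$$
S=\sum_ig(q_i)\frac{w(q_i)}{w(p_i)},\qquad z_i=[g(q_i)-g(p_i)]s_i,
$$

*and*

$$
Q=\frac1S\Bigl(\sum_iz_i\Bigr)^2+\sum_ib(p_i,q_i)s_i^2.\tag{8}
$$

*Then $D_\varphi$ is jointly convex on $n$ letters if and only if $Q\ge0$ whenever $\sum_ig(p_i)s_i=0$.*

*Proof.* Let $A(x,y)=g(y)w(x)/w(y)$. From $w'=w/g$ and $w''=(1-g')w/g^2$, we obtain

$$
g(x)^2d_{xx}=[1-g'(x)]d+g(x),\qquad g(x)g(y)d_{xy}=-A,\qquad g(y)^2d_{yy}=A.
$$

The function $[1-g'(x)]d+g(x)-A$ vanishes at $y=x$. Since $d_y=-w(x)/w(y)$ and $(g/w)'=(g'-1)/w$, its derivative in $y$ is $[g'(x)-g'(y)]w(x)/w(y)$. Hence this function equals $b$.

Write a tangent direction at $(\boldsymbol p,\boldsymbol q)$ as $(g(p_i)s_i,\,g(q_i)r_i)_i$, where $\sum g(p_i)s_i=\sum g(q_i)r_i=0$. The second derivative of $D_\varphi$ in this direction is

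$$
\sum_iA(p_i,q_i)(s_i-r_i)^2+\sum_ib(p_i,q_i)s_i^2.
$$

For fixed $\boldsymbol s$, the constraint on $\boldsymbol r$ reads $\sum g(q_i)(s_i-r_i)=\sum z_i$. Since $\sum g(q_i)^2/A(p_i,q_i)=S$, the Cauchy–Schwarz inequality shows that the minimum of the first sum is $(\sum z_i)^2/S$. ∎

We will use Lemma 2 together with two elementary facts. First, writing $x_t=(1-t)x+ty$ and changing the order of integration in (7), we get

$$
b(x,y)=-(y-x)^2\int_0^1\omega(t;x,y)\,g''(x_t)\,dt,\qquad\omega(t;x,y)=\int_t^1\frac{w(x)}{w(x_u)}\,du.\tag{9}
$$

Second, for positive numbers $T$, $\beta$ and $\gamma$,

$$
\beta\Bigl(T+\frac{n-1}\gamma\Bigr)\le1\quad\Longrightarrow\quad\frac1T\Bigl(\sum_{i=1}^nz_i\Bigr)^2+\gamma\sum_{i=2}^nz_i^2\ge\beta z_1^2.\tag{10}
$$

This is the Cauchy–Schwarz inequality applied to $z_1=\sum_{i\ge1}z_i-\sum_{i\ge2}z_i$.

## III. Joint convexity of the generalized divergence

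### A. Necessity of concavity

We begin with the cases in which the sufficient condition of [1] is also necessary. No differentiability of $g$ is assumed.

**Theorem 3.**

*(a) Let $\varphi$ be differentiable, and fix $n\ge3$. Then $D_\varphi$ is jointly convex on $n$ letters if and only if $g$ is concave on $(0,1)$.*

*(b) For arbitrary $\varphi$, the divergence $D_\varphi$ is jointly convex on $n$ letters for every $n$ if and only if $g$ is concave on $(0,1)$.*

The proof uses two lemmas, the first of which is standard.

**Lemma 4.** *Let $f$ be positive on an interval $I$. If $v^2/f(x)$ is convex on $I\times(0,\infty)$, then $f$ is concave.*

*Proof.* The set $\{(x,v):0<v\le f(x)\}$ is a sublevel set of the convex function $v^2/f(x)-v$. It is therefore convex. ∎

**Lemma 5.** *Suppose that $D_\varphi$ is jointly convex on $n\ge3$ letters. Let $0<y<1/(n-2)$ and $G=(n-2)g(y)$. Then $g/(1+g/G)$ is concave on $(0,1-(n-2)y)$.*

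*Proof.* Restrict the convex function $E_n$ to

$$
\boldsymbol p=(x,y,\dots,y,1-x-(n-2)y),\qquad\boldsymbol v=\Bigl(v,-\frac v{n-2},\dots,-\frac v{n-2},0\Bigr).
$$

The restriction equals $v^2(1/g(x)+1/G)$, and Lemma 4 applies. ∎

*Proof of Theorem 3.* *Sufficiency.* In both parts, this is [1, Prop. 8].

*Necessity in (a).* By Lemma 1, we may take $n=3$. For $0<y<x<1-\varepsilon$, consider

$$
\boldsymbol p=(x,\ \varepsilon,\ 1-x-\varepsilon),\qquad\boldsymbol q=(y,\ x-y+\varepsilon,\ 1-x-\varepsilon).
$$

These distributions depend affinely on $(x,y)$. Hence $d(x,y)+d(\varepsilon,x-y+\varepsilon)$ is convex in $(x,y)$. By (4), (5) and dominated convergence,

$$
|d(\varepsilon,x-y+\varepsilon)|\le\int_\varepsilon^1\frac{w(\varepsilon)}{w(u)}\,du\longrightarrow0\qquad\text{as }\varepsilon\downarrow0.
$$

It follows that $d$ is convex on the triangle $0<y<x<1$. By (6), for $v>0$,

$$
\frac{v^2}{g(x)}=\lim_{t\downarrow0}\frac2{t^2}\,[d(x,x-tv)-tv].
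$$

So $v^2/g(x)$ is convex on $(0,1)\times(0,\infty)$, and $g$ is concave by Lemma 4.

*Necessity in (b).* In view of (a), assume that $\varphi$ has a corner. Then $1/g$ is integrable near zero, so there are points $y_j\downarrow0$ with $g(y_j)/y_j\to\infty$. Fix $c\in(0,1)$. For large $j$, apply Lemma 5 with $y=y_j$ and $n=2+\lfloor c/y_j\rfloor$. The functions $g/(1+g/G_j)$ are concave on $(0,1-c)$, and $G_j=\lfloor c/y_j\rfloor g(y_j)\to\infty$. Their limit $g$ is concave on $(0,1-c)$, and $c$ was arbitrary. ∎

### B. Divergences with a prescribed threshold

Our main result shows that Theorem 3(b) needs alphabets of unbounded size. The examples are arbitrarily small perturbations of any smoothed Tsallis relative entropy.

**Theorem 6.** *Let $N\ge2$, $\alpha>0$ and $\eta>0$. There is a polynomial $\psi$ of degree six such that, for all sufficiently small $\varepsilon>0$, the generalized divergence determined by*

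$$
g(x)=\frac{x+\eta-\varepsilon\psi(x)}\alpha,\qquad0<x\le1,\tag{11}
$$

*is jointly convex on $n$ letters if and only if $n\le N$.*

The idea is to let $g$ be convex near $2/3$, where at most one entry of a distribution can lie. The concavity of $g$ at the other entries compensates for this. By (10), the compensation weakens as the number of entries grows.

Put $\bar x=2/3$ and $\bar y=1/(3N)$. Choose $\theta\in(1/N,1/(N-1))$, and then $\tau>0$ such that

$$
(N-1)(\theta+2\tau)<1-2\tau.\tag{12}
$$

Let $\omega_0$ be the weight in (9) for $w(x)=(x+\eta)^\alpha$. For a continuous function $f$ on $[0,1]$, define

$$
Rf(x,y)=2\int_0^1\omega_0(t;x,y)f(x_t)\,dt.
$$

Since $\eta>0$, the function $Rf$ is continuous on the closed square $[0,1]^2$. It satisfies $Rf(x,x)=f(x)$.

**Lemma 7.** *There is a polynomial $\chi$ of degree four such that $\chi(\bar x)=-\theta$, $\chi(\bar y)=1$, and*

$$
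R\chi\ge-\theta-\tau\ \text{ on }[0,1]^2,\qquad R\chi\ge1-\tau\ \text{ on }[0,\tfrac12]\times[0,1].
$$

*Proof.* Let $L$ be the affine function with $L(\bar x)=-\theta$ and $L(\bar y)=1$. Let $P(x)=(x-\bar x)^2(x-\bar y)^2$. We take $\chi=L+KP$ with $K>0$ large.

Choose a relatively open neighborhood $U\subset(\frac12,1]\times[0,1]$ of $(\bar x,\bar x)$ on which $RL>-\theta-\tau$. Choose a relatively open neighborhood $V$ of $(\bar y,\bar y)$ on which $RL>1-\tau$. Since $RP\ge0$, these bounds also hold for $R\chi$.

The weight $\omega_0$ is positive for $t<1$. So $RP$ vanishes only at $(\bar x,\bar x)$ and $(\bar y,\bar y)$, and it is bounded away from zero on the compact set $[0,1]^2\setminus(U\cup V)$. For large $K$, we have $R\chi\ge1$ on that set. ∎

*Proof of Theorem 6.* Let $\psi''=\chi$, with $\psi(0)=\psi'(0)=0$. For small $\varepsilon$, both $g$ and $g'$ are positive on $[0,1]$. By Lemma 1, it suffices to prove that $D_\varphi$ is jointly convex on $N$ letters and that $E_{N+1}$ is not convex.

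*Convexity on $N$ letters.* As $\varepsilon\downarrow0$, we have $g'\to1/\alpha$ uniformly. By (3), we also have $\omega\to\omega_0$ uniformly on $[0,1]^3$. Since $g''=-\varepsilon\chi/\alpha$, expression (9) gives

$$
b(x,y)=\frac{\alpha\varepsilon}2\,[R\chi(x,y)+o(1)]\,[g(y)-g(x)]^2,
$$

where the term $o(1)$ is uniform on $[0,1]^2$. In addition, $S\le S_0$ for a constant $S_0$ independent of $\boldsymbol p,\boldsymbol q\in\Delta_N^\circ$ and of small $\varepsilon$.

Relabel the letters so that $p_1$ is the largest entry of $\boldsymbol p$. Then $p_i\le1/2$ for $i\ge2$. By Lemma 7, once $\varepsilon$ is small enough, the inequality

$$
Q\ge\frac1{S_0}\Bigl(\sum_iz_i\Bigr)^2+\frac{\alpha\varepsilon}2(1-2\tau)\sum_{i\ge2}z_i^2-\frac{\alpha\varepsilon}2(\theta+2\tau)z_1^2
$$

holds for all $\boldsymbol p$, $\boldsymbol q$ and $\boldsymbol s$. By (10), the right-hand side is nonnegative provided that

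$$
\frac{\alpha\varepsilon}2(\theta+2\tau)S_0+(N-1)\frac{\theta+2\tau}{1-2\tau}\le1.
$$

This is true for small $\varepsilon$, by (12). Lemma 2 gives the joint convexity.

*Failure on $N+1$ letters.* The second derivative of $E_{N+1}$ at $(\boldsymbol p,\boldsymbol v)$ in the direction $(\boldsymbol a,\boldsymbol e)$ is

$$
\sum_i\frac2{g(p_i)}\Bigl(e_i-g'(p_i)\frac{v_ia_i}{g(p_i)}\Bigr)^2-\sum_ig''(p_i)\Bigl(\frac{v_ia_i}{g(p_i)}\Bigr)^2.\tag{13}
$$

The entries of each of $\boldsymbol v$, $\boldsymbol a$ and $\boldsymbol e$ must sum to zero. Write $k=g/g'>0$. For $u>N-1$, take

$$
\boldsymbol p=(\bar x,\bar y,\dots,\bar y),\qquad\boldsymbol e=(N,-1,\dots,-1),
$$

$$
\boldsymbol v=(u-N+1,\underbrace{1,\dots,1}_{N-1},-u),\qquad a_i=\frac{e_ik(p_i)}{v_i}.
$$

Then $\boldsymbol p\in\Delta_{N+1}^\circ$ and $\sum e_i=\sum v_i=0$, while

$$
\sum_ia_i=\frac{Nk(\bar x)}{u-N+1}-k(\bar y)\Bigl(N-1-\frac1u\Bigr).
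$$

This expression tends to $+\infty$ as $u\downarrow N-1$, and it has a negative limit as $u\to\infty$. Choose $u$ for which it vanishes.

The first sum in (13) is zero by the choice of $\boldsymbol a$. Therefore (13) equals

$$
-N^2\frac{g''(\bar x)}{g'(\bar x)^2}-N\frac{g''(\bar y)}{g'(\bar y)^2}=\alpha\varepsilon N\,[1-N\theta+o(1)].
$$

Since $N\theta>1$, this is negative for small $\varepsilon$. ∎

The construction carries over to the divergences considered in [3], [4].

**Corollary 8.** *Let $g$ be as in Theorem 6, and let $f''=1/g$. Each of the divergences*

$$
\sum_i\bigl[f(p_i)-f(q_i)-f'(q_i)(p_i-q_i)\bigr]\qquad\text{and}\qquad\sum_i\Bigl[\frac{f(p_i)+f(q_i)}2-f\Bigl(\frac{p_i+q_i}2\Bigr)\Bigr]
$$

*is jointly convex on $n$ letters if and only if $n\le N$.*

*Proof.* They are the integrals of $E_n(\boldsymbol q+t(\boldsymbol p-\boldsymbol q),\boldsymbol p-\boldsymbol q)$ over $t\in[0,1]$, with weights $1-t$ and $\frac12\min\{t,1-t\}$, respectively. So they are convex if $E_n$ is. The converse follows by the limit used in Lemma 1. By that lemma and the proof above, $E_n$ is convex exactly for $n\le N$. ∎

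### C. Distance from concavity

We now quantify Theorem 3(b). Let $\operatorname{dist}(g)$ be the infimum of $\sup_{(0,1)}|g-\tilde g|$ over all concave functions $\tilde g$ on $(0,1)$.

**Theorem 9.** *Let $n\ge3$.*

*(a) If $D_\varphi$ is jointly convex on $n$ letters, and $0<m\le g\le M$ on $(0,1)$, then*

$$
\operatorname{dist}(g)\le\frac{M^2}{(n-2)m}.
$$

*(b) There is a generalized divergence, jointly convex on $n$ letters, such that $1\le g\le4$ on $(0,1)$, the function $g$ is strictly convex on all of $(1/2,1)$, and*

$$
\operatorname{dist}(g)\ge\frac1{2000\,n}.
$$

*Proof.* (a) In Lemma 5, let $y\downarrow0$ along a sequence for which $g(y)$ converges. We obtain a function $\tilde g=g/(1+g/G)$ that is concave on $(0,1)$, with $G\ge(n-2)m$. It satisfies $0\le g-\tilde g\le M^2/G$.

(b) Put $\kappa=1/(40n)$ and

$$
g(x)=2+x+\begin{cases}(x-\frac12)^3,&x\le\frac12,\\[2pt]\kappa(x-\frac12)^3,&x>\frac12.\end{cases}
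$$

This function is of class $C^2$, with $15/8\le g\le4$ and $1\le g'\le2$ on $[0,1]$. Since $8/15<\ln2$, all ratios $w(x)/w(y)$ with $x,y\in(0,1)$ lie in $[1/2,2]$. Hence $S\le8n$, and $\omega(t;x,y)/(1-t)\in[1/2,2]$. Moreover,

$$
z_i^2/4\le(q_i-p_i)^2s_i^2\le z_i^2.
$$

Write $x_{it}=(1-t)p_i+tq_i$. By (8) and (9), there are numbers $\mu_i(t)\in[1/8,2]$ such that

$$
Q\ge\int_0^1(1-t)\Bigl[\frac1{4n}\Bigl(\sum_iz_i\Bigr)^2-\sum_i\mu_i(t)\,g''(x_{it})\,z_i^2\Bigr]dt.
$$

We show that the bracket is nonnegative for each $t$. This is clear if all $x_{it}\le1/2$. Otherwise, after relabeling, $x_{1t}=1/2+h$ with $0<h<1/2$. Since $\sum_ix_{it}=1$, we have $x_{it}\le1/2-h$ for $i\ge2$. The bracket is then at least

$$
\frac1{4n}\Bigl(\sum_iz_i\Bigr)^2+\frac{3h}4\sum_{i\ge2}z_i^2-12\kappa h\,z_1^2.
$$

It is nonnegative by (10), because

$$
12\kappa h\Bigl(4n+\frac{4(n-1)}{3h}\Bigr)\le40\kappa n=1.
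$$

So $D_\varphi$ is jointly convex on $n$ letters.

Finally, $\frac12[g(\frac12)+g(1)]-g(\frac34)=3\kappa/64$. For a bounded concave function, the same expression is nonpositive, with the value at $1$ read as a limit. Therefore $\operatorname{dist}(g)\ge3\kappa/128>1/(2000n)$. ∎

*Remark 10.* The function in (b) violates the midpoint inequality for all distinct $x,y\in(1/2,1)$. Thus, however large $n$ is, the restriction $x+y<1$ in (2) cannot be relaxed to $x+y<c$ for any $c>1$.

### D. The binary alphabet

It remains to decide whether three letters can be replaced by two, either in Theorem 3(a) or in the characterization of Tsallis relative entropy.

Let $n=2$ in Lemma 2, and write $\delta=q_1-p_1$ and $\sigma=|s_1|+|s_2|$. The constraint on $\boldsymbol s$ gives $s_1s_2\le0$. If $g'\ge c>0$, then $z_1z_2\ge0$, and so

$$
Q\ge\frac{c^2\delta^2\sigma^2}S+b(p_1,q_1)s_1^2+b(p_2,q_2)s_2^2.\tag{14}
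$$

**Proposition 11.** *There is a positive deformed exponential function for which $D_\varphi$ is jointly convex on two letters and $g$ is not concave on $(0,1)$.*

*Proof.* Let $g$ be the polynomial with

$$
g(0)=0,\qquad g'(0)=1,\qquad g''(x)=\tfrac1{64}-(x-\tfrac12)^2.
$$

It is not concave, since $g''(1/2)>0$. On $(0,1]$ we have $|g''|\le1/4$. Hence $g'\ge3/4$, $|g(x)-x|\le x^2/8$ and $|1/g(x)-1/x|\le1/7$. By (3), the ratio $w(y)/w(x)$ is within a factor $2$ of $y/x$. In particular, $\ell(0+)=-\infty$, so $\varphi$ is positive.

With $X=x-1/2$ and $U=u-1/2$, we can write $g'(x)-g'(u)=(u-x)H(x,u)$, where

$$
H(x,u)=\frac{X^2+XU+U^2}3-\frac1{64}\ge\frac{\max\{X^2,U^2\}}4-\frac1{64}.
$$

Thus $H\ge0$ unless both $x$ and $u$ lie in $(1/4,3/4)$. In that case $H\ge-1/64$ and $w(x)/w(u)\le6$. By (7), we have $b(x,y)\ge0$ for $x\notin(1/4,3/4)$, and $b(x,y)\ge-\frac3{64}(y-x)^2$ in all cases.

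If $p_1\notin(1/4,3/4)$, then the same is true of $p_2$, and $Q\ge0$. Otherwise $w(q_i)/w(p_i)\le8$ and $g(q_i)\le9q_i/8$, so that $S\le9$. Inequality (14) then gives $Q\ge(\frac1{16}-\frac3{64})\delta^2\sigma^2\ge0$. ∎

In the presence of the partition inequality, positivity of $\varphi$ does make two letters sufficient.

**Theorem 12.**

*(a) Let $\varphi$ be positive. If $D_\varphi$ satisfies the partition inequality and is jointly convex on two letters, then it is a Tsallis relative entropy of index $\alpha\ge1$.*

*(b) Let $0<\alpha<1$ and $0<\varepsilon\le(1-\alpha)/8$. The function $g(x)=x(1+\varepsilon x)/\alpha$ on $(0,1]$ comes from a differentiable $\varphi$. The divergence $D_\varphi$ satisfies the partition inequality and is jointly convex on two letters, but it is not a Tsallis relative entropy.*

*Proof.* (a) By [1, Prop. 1], the positive function $g$ is superadditive on $(0,1)$. Hence $g(x)\ge\lfloor x/y\rfloor g(y)$ for $0<y<x<1$. Letting $y\downarrow0$, we find

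$$
\lim_{y\downarrow0}\frac y{g(y)}=\sup_{0<x<1}\frac x{g(x)}=:\alpha\in(0,\infty].
$$

Fix $\lambda\in(0,1)$. Since $\ell(0+)=-\infty$, L'Hôpital's rule and (3) give

$$
\lim_{y\downarrow0}\frac{\ell(\lambda y)}{\ell(y)}=\lim_{y\downarrow0}\frac{\lambda w(y)}{w(\lambda y)}=\lambda^{1-\alpha},
$$

where the limit is infinite if $\alpha=\infty$.

The function $F(x,y)=d(x,y)+d(1-x,1-y)$ is convex and vanishes on the diagonal. Mixing $(x,y)$ with $(u,u)$, and letting $u\downarrow0$, we obtain

$$
F(\lambda x,\lambda y)\le\lambda F(x,y).
$$

For fixed $x$, we have $F(x,y)=w(x)|\ell(y)|+O(1)$ as $y\downarrow0$. Dividing by $|\ell(y)|$ and taking the limit, we get $\lambda^{1-\alpha}w(\lambda x)\le\lambda w(x)$. Therefore $\alpha<\infty$, and by (3),

$$
\int_{\lambda x}^x\Bigl(\frac1{g(u)}-\frac\alpha u\Bigr)du\ge0.
$$

The integrand is continuous and nonpositive, so it vanishes. Since $x$ and $\lambda$ are arbitrary, $g(u)=u/\alpha$ on $(0,1)$. The condition $\ell(0+)=-\infty$ forces $\alpha\ge1$.

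(b) The function $g$ is superadditive and is not linear. So $D_\varphi$ satisfies the partition inequality, by [1, Prop. 1], and is not a Tsallis relative entropy. Up to a constant factor, $w(x)=(x/(1+\varepsilon x))^\alpha$. By (5), $\varphi$ is differentiable.

Expression (7) becomes

$$
b(x,y)=-\frac{2\varepsilon}\alpha(y-x)^2I(x,y),\qquad I(x,y)=\int_0^1t\,\frac{w(x)}{w(x_t)}\,dt.
$$

Since $w^{1/\alpha}$ is concave, we have $w(x_t)\ge(1-t)^\alpha w(x)$ and $w(x_t)\ge t^\alpha w(y)$. Consequently,

$$
I(x,y)\le\min\Bigl\{\frac1{1-\alpha},\frac{w(x)}{w(y)}\Bigr\}.\tag{15}
$$

Relabel so that $q_1\ge p_1$, and put $\rho=w(q_1)/w(p_1)$. Then $1\le\rho\le1/p_1$. Since $g(x)\le2x/\alpha$, we have $S\le2\rho/\alpha$. The constraint on $\boldsymbol s$ gives

$$
|s_1|=|s_2|\frac{g(p_2)}{g(p_1)}\ge|s_2|\frac{p_2}{2p_1},
$$

and hence $\sigma^2\ge s_2^2+2|s_1s_2|\ge s_2^2/p_1\ge\rho s_2^2$. Together with (15), this yields

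$$
I(p_1,q_1)s_1^2+I(p_2,q_2)s_2^2\le\frac{\sigma^2}\rho+\frac{\sigma^2}{(1-\alpha)\rho}\le\frac{2\sigma^2}{(1-\alpha)\rho}.
$$

Applying (14) with $c=1/\alpha$, we conclude that

$$
Q\ge\frac{\delta^2\sigma^2}{2\alpha\rho}\Bigl(1-\frac{8\varepsilon}{1-\alpha}\Bigr)\ge0.\qquad∎
$$

## IV. Conclusions

We determined how far the joint convexity results of [1] can be strengthened, under the regularity assumed there. For a differentiable deformed exponential, joint convexity on three letters is equivalent to the concavity of $g$, and two letters are not enough. When a corner is allowed, every integer $N\ge2$ occurs as the largest alphabet size on which some generalized divergence is jointly convex. On any fixed alphabet, joint convexity is then compatible with $g$ being strictly convex throughout $(1/2,1)$. We also showed that the characterization of Tsallis relative entropy holds on two letters for positive $\varphi$, whereas three letters are needed in general.

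Two questions remain open. Theorem 9 gives the order of the distance from concavity, but not the best constant. Also, when $\varphi$ has a corner, we do not know whether the convexity of $E_n$ for a fixed $n\ge3$ implies joint convexity on the same $n$ letters.
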